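\documentclass[a4paper,11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\title{Spectral Gaps and Sparsity Thresholds\\ in the Generalized Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

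\begin{abstract}
We study how sparse a generalized stochastic block model can be before its spectrum departs from the dense prediction. For connected models with bounded edge weights, a fixed number of communities of linear size, and degrees of order $\log N$, we find the limit of the whole spectrum, including its internal gaps. The BBP-type transition of Lee and Lee keeps its dense threshold and gap only if the largest eigenvalue of the expected adjacency matrix is asymptotically at least $\log N/(\log 4-1)$. This bound is attained exactly when the expected degrees are asymptotically equal and the limiting weights have constant modulus. Every internal gap closes if all expected degrees are at most $\log N$, and this constant is also optimal. In the other direction, no fixed multiple of $\log N$ preserves the dense transition in all two-community models. The proofs rest on a formula that counts eigenvalues in any gap of a sparse Wigner-type matrix with bounded entries and at least logarithmic degree scale.
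\end{abstract}

\section{Introduction}\label{sec:intro}

Spectral methods for community detection look for eigenvalues in places where the noise has none. Since networks are often sparse, it matters how many edges are needed to keep those places empty.

Lee and Lee \cite{LL} studied the generalized stochastic block model (GSBM) $M=H+\lambda uu^T$, in which the signal $u$ and the variances of the noise $H$ both depend on the communities. For two communities and dense noise, they showed that the distance between the two largest eigenvalues undergoes a transition of Baik--Ben Arous--P\'ech\'e (BBP) type \cite{BBP}. They suggested that a transition could also be proved for sparse matrices.

For homogeneous noise, the obstruction to sparsity is understood. A centered Erd\H{o}s--R\'enyi graph of mean degree $b\log N$ has eigenvalues away from the semicircle exactly when $b<1/(\log4-1)$, and they come from the vertices whose degree exceeds twice the mean \cite{ADK,TY}. The GSBM differs in two ways. Its limiting distribution is given only implicitly, by a quadratic vector equation (QVE), and the support can have several components. Moreover, the effect of a vertex depends on the communities of its neighbors as well as on their number. It is not clear in advance whether unequal variances allow a sparser graph or require a denser one.

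\subsection*{Main contribution}

Our basic result, Theorem \ref{thm:count}, concerns centered sparse matrices with independent bounded entries, edge probabilities $O(d/N)$, and $d\geq c\log N$. It needs no block structure. Let $(g_j)$ solve the QVE, and let $z$ lie in any gap of the associated support. Up to an arbitrarily small shift of $z$, the number of eigenvalues above $z$ equals the number of rows $i$ with
\[
 \sum_j H_{ij}^2\,g_j(z)>z.
\]

We apply this to connected block models with a fixed number of communities of linear size and $d\sim b\log N$ (Definition \ref{def:GSBM}). We obtain the limit of the whole spectrum (Theorem \ref{thm:spectrum}), and hence the exact range of $b$ in which the conclusion of \cite{LL} survives (Corollary \ref{cor:BBP}). We then optimize over all such models.

\begin{itemize}
\item The dense transition requires the expected adjacency matrix to have norm asymptotically at least $\log N/(\log4-1)$. Any imbalance in the limiting degrees, or in the moduli of the weights, strictly raises the requirement (Theorem \ref{thm:lower}(i)).
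\item No internal gap survives if all expected degrees are at most $\log N$, and the constant $1$ is optimal (Theorem \ref{thm:lower}(ii)).
\item There is no universal sufficient constant. For every $C$, the dense transition fails in some two-community model whose expected degrees all exceed $C\log N$ and differ by a factor of at most $3$. With four communities, noise eigenvalues can enter an internal gap while the extreme eigenvalues still follow the dense prediction (Theorem \ref{thm:examples}).
\end{itemize}

\subsection*{Related works}

The closest results are those of Alt, Ducatez and Knowles \cite{ADK} and of Tikhomirov and Youssef \cite{TY} for homogeneous noise. Block models are mentioned in \cite{ADK} as an expected extension. Dumitriu, Wang, Wang and Zhu \cite{DWWZ} treated the bipartite Erd\H{o}s--R\'enyi graph, including its inner edge. In these models the QVE has an explicit solution, and each outlier is a function of one degree. Those papers also contain quantitative estimates that we do not pursue. For inhomogeneous graphs in regimes where the extreme eigenvalues are close to square roots of degrees, see \cite{BBK1,BK}.

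For dense Wigner-type matrices, the absence of eigenvalues in gaps is proved in \cite{AEK17}, and the number of eigenvalues in each band is found in \cite{AEKS}. The universality principle of \cite{BvH} controls gaps when $d\gg\log^4N$. BBP transitions for sparse noise appear in \cite{HLY,DFW}. Geng, He, Liu and Zou \cite{GHLZ} prove a BBP transition for variance profiles with constant row sums, under sparsity conditions of optimal order. We are not aware of an earlier description of internal gaps for a general profile at $d\asymp\log N$, or of the extremal inequalities in Theorem \ref{thm:lower}.

Several ideas in the proof come from earlier work. The nonbacktracking moment estimate adapts the method of \cite{BBK2}. The weighted Ihara--Bass identity goes back to \cite{WF}, and resolvent weights in such identities appear in \cite{An,BC}. Trial vectors on tree-like balls, and bounds on the mass of an eigenvector at atypical vertices, are central to \cite{ADK}. In an internal gap the QVE weights have both signs, so the operator inequalities used at the top edge are not available. We replace them by an inertia count and a spectral flow argument.

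\subsection*{Organization of the paper}

Section \ref{sec:main} contains the definitions and results, and Section \ref{sec:ex} discusses examples. Theorem \ref{thm:count} is proved in Section \ref{sec:count}, and its consequences for block models in Section \ref{sec:block}. Section \ref{sec:conclusion} lists some open questions. Appendix \ref{app:QVE} collects facts on the QVE, and Appendix \ref{app:ex} contains the computations for the examples.

\section{Main Results}\label{sec:main}

An event has \emph{overwhelming probability} if, for every fixed $\xi$, its probability is at least $1-N^{-\xi}$ for large $N$. We write $\spr$ for the spectral radius.

\begin{defn}[Sparse Wigner-type matrix]\label{def:W}
Fix $C_0\geq1$ and let $C_0^{-1}\log N\leq d\leq N$. Let $A$ be a real symmetric $N\times N$ matrix with zero diagonal and independent entries above the diagonal, such that
\[
 |A_{ij}|\leq C_0,\qquad \Pb(A_{ij}\neq0)\leq C_0d/N.
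\]
We call $H=(A-\E A)/\sqrt d$ a sparse Wigner-type matrix. We set $S_{ij}=\E H_{ij}^2$ and denote by $\cG$ the graph of nonzero entries of $A$.
\end{defn}

The QVE
\begin{equation}\label{eq:QVEN}
 \frac1{g^N_i(z)}=z-\sum_jS_{ij}g^N_j(z)
\end{equation}
has a unique solution of the form $g_i^N(z)=\int(z-x)^{-1}\rho^N_i(\dd x)$ with probability measures $\rho_i^N$; see Appendix \ref{app:QVE}. In the notation of \cite{LL}, $g^N_i=-m_i$. Let $\Sigma^N=\bigcup_i\supp\rho^N_i$. For real $z\notin\Sigma^N$, put
\[
 \varphi_i(z)=z-\sum_jH_{ij}^2\,g^N_j(z),\qquad V(z)=\#\{i:\varphi_i(z)<0\}.
\]
Let $n(z)$ be the number of eigenvalues of $H$ in $(z,\infty)$.

\begin{thm}[Counting formula]\label{thm:count}
Let $H$ be as in Definition \ref{def:W} and fix $\delta\in(0,1)$. For every deterministic real $z=z_N$ with $|z|\leq\delta^{-1}$ and $\dist(z,\Sigma^N)\geq\delta$, with overwhelming probability,
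\[
 n(z+\delta)\leq V(z)\leq n(z-\delta).
\]
\end{thm}

We now add the community structure.

\begin{defn}[Sparse GSBM]\label{def:GSBM}
Fix $K\geq1$, $b>0$ and $\lambda\geq0$. Partition $\{1,\dots,N\}$ into deterministic sets $\cC_1,\dots,\cC_K$ with $|\cC_k|/N\to\gamma_k>0$. A sparse GSBM is a matrix $M=H+\lambda uu^T$ with the following properties.
\begin{itemize}
\item $H$ is as in Definition \ref{def:W}, and $d/\log N\to b$.
\item For distinct $i\in\cC_k$ and $j\in\cC_l$, the law of $A_{ij}$ depends only on $k,l,N$. The measures $(N/d)\,\Pb(A_{ij}\in\cdot\,,A_{ij}\neq0)$ converge weakly to a measure $\nu_{kl}$ with no atom at $0$.
\item The model is connected: the matrix $D_{kl}=\gamma_l\nu_{kl}(\R)$ is nonzero and irreducible.
\item $u$ is a deterministic unit vector, constant on each $\cC_k$, and $\sum_{i\in\cC_k}u_i^2\to\tau_k$.
\end{itemize}
The model is \emph{unweighted} if $A_{ij}\in\{0,1\}$.
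\end{defn}

Put $D_k=\sum_lD_{kl}$. A vertex of $\cC_k$ has expected degree $(bD_k+o(1))\log N$, and the expected adjacency matrix of $\cG$ has norm $(b\spr(D)+o(1))\log N$. The limit of \eqref{eq:QVEN} is
\begin{equation}\label{eq:QVE}
 zg_k(z)=1+\sum_ls_{kl}\,g_k(z)g_l(z),\qquad s_{kl}=\gamma_l\int w^2\,\nu_{kl}(\dd w).
\end{equation}
Let $\rho_1,\dots,\rho_K$ be the corresponding measures, and set
\[
 \Sigma=\bigcup_k\supp\rho_k,\qquad L=\max\Sigma,\qquad g_u=\sum_k\tau_kg_k.
\]
A \emph{gap} is a component of $\R\setminus\Sigma$, and it is \emph{internal} if it is bounded. The limits $g_k(L)=\lim_{z\downarrow L}g_k(z)$ are finite and positive (Lemma \ref{lem:QVE}). With $\Phi(y)=e^y-1-y$, define for real $z\notin\Sigma$, and for $z=L$,
\begin{equation}\label{eq:I}
 I_k(z)=\sup_{\theta\geq0}\Big\{\theta-\sum_l\gamma_l\int\Phi\big(\theta g_k(z)g_l(z)w^2\big)\,\nu_{kl}(\dd w)\Big\}\in(0,\infty].
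\end{equation}
Finally, let
\[
 I=\min_kI_k,\qquad \Sigma_b=\Sigma\cup\{z\notin\Sigma:bI(z)\leq1\},\qquad L_b=\max\Sigma_b,\qquad b_*=\frac1{I(L)}.
\]

\begin{thm}[Limiting spectrum]\label{thm:spectrum}
The spectrum of a sparse GSBM converges in probability, in the Hausdorff distance, to the compact set
\[
 \Sigma_b\cup\{z\in\R\setminus\Sigma:\lambda g_u(z)=1\}.
\]
\end{thm}

Each $I_k$ is monotone on each gap. Thus, as $b$ decreases, the noise fills a gap from its ends.

Let $\lambda_1\geq\lambda_2$ be the two largest eigenvalues of $M$. The dense threshold is $\lambda_c=1/g_u(L)$. For $\lambda>\lambda_c$, let $z_\lambda>L$ solve $\lambda g_u(z_\lambda)=1$, and for $\lambda\leq\lambda_c$ put $z_\lambda=L$. We say that the \emph{dense transition holds} if $\lambda_1-\lambda_2\to z_\lambda-L$ for every $\lambda\geq0$. These are the threshold and the gap identified in the proof of \cite[Theorem 2.1]{LL}, where the convergence is almost sure.

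\begin{cor}\label{cor:BBP}
In a sparse GSBM, $\lambda_2\to L_b$ and $\lambda_1\to\max(L_b,z_\lambda)$ in probability. The two eigenvalues therefore separate exactly when $\lambda>1/g_u(L_b)$. Moreover:
\begin{itemize}
\item[(i)] The dense transition holds in probability if and only if $b\geq b_*$.
\item[(ii)] It holds almost surely if $b\geq2b_*$. If the matrices for different $N$ are independent, this condition is also necessary.
\end{itemize}
\end{cor}

The next two theorems show how much can be gained or lost by the choice of model.

\begin{thm}[Lower bounds]\label{thm:lower}
Every sparse GSBM has the following properties.
\begin{itemize}
\item[(i)] We have
\[
 b_*\spr(D)\geq\frac1{\log4-1}.
\]
Equality holds if and only if $D_1=\dots=D_K$ and all the $\nu_{kl}$ are concentrated on $\{-w_0,w_0\}$ for a single $w_0>0$.
\item[(ii)] If $b\max_kD_k\leq1$, then $\Sigma_b=[-L_b,L_b]$.
\end{itemize}
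Statement (ii) becomes false if $1$ is replaced by any larger constant.
\end{thm}

\begin{thm}[No universal upper bound]\label{thm:examples}
\leavevmode
\begin{itemize}
\item[(i)] For every $C$ there is an unweighted model with $K=2$, $D_1,D_2\in[1/3,1]$ and $b_*>C$.
\item[(ii)] For every $b\geq1$ there is an unweighted model with $K=4$, $b_*<1/2$ and $\Sigma_b\neq\Sigma$.
\end{itemize}
\end{thm}

\section{Examples}\label{sec:ex}

Throughout the paper we use the function
\begin{equation}\label{eq:h}
 h(t)=(1+t)\log(1+t)-t=\max_{y\in\R}\{ty-\Phi(y)\},\qquad t>-1.
\end{equation}
The unique maximizer is $y=\log(1+t)$.

\subsection{Hidden community model}

Let $q=d/N$ and $p=q(1+x/\sqrt d)$, with $x>0$ fixed. Join two vertices with probability $p$ if both lie in a set of size $(\gamma+o(1))N$, and with probability $q$ otherwise. Subtract $q$ from each entry of the adjacency matrix and divide by $\sqrt d$. Up to a diagonal matrix of vanishing norm, the result is a sparse GSBM with $\lambda=\gamma x$ and $\nu_{kl}=\delta_1$.

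Here every $g_k$ is the semicircle transform $g$, and $I(z)=h(g(z)^{-2})$. If $b<b_*=1/(\log4-1)$ and $t_b>1$ solves $bh(t_b)=1$, then $L_b=t_b^{1/2}+t_b^{-1/2}$, in agreement with \cite{ADK,TY}. The transition moves from $\lambda=1$ to $\lambda=\sqrt{t_b}$. For $b=1$, it occurs at $\lambda=\sqrt{e-1}$.

\subsection{Unbalanced stochastic block model}\label{sec:unbal}

Take two communities of proportions $\gamma$ and $1-\gamma$. Let the edge probability be $\alpha d/N$ within each community and $d/N$ between them. The edges may be unweighted or carry signs $\pm1$. In the signed case, a bias of order $d^{-1/2}$ in the signs produces the mean $\lambda uu^T$. We show in Appendix \ref{app:unbal} that, for fixed $0<\alpha<1/2$,
\begin{equation}\label{eq:unbal}
 \liminf_{\gamma\downarrow0}\gamma\,b_*\geq\frac{2(1-2\alpha)}{(1-\alpha)^2(1+2\alpha)}.
\end{equation}
The degrees must therefore be at least of order $\gamma^{-1}\log N$, although all edge probabilities are comparable. Since $D_1,D_2\in[\alpha,1]$, the choice $\alpha=1/3$ gives Theorem \ref{thm:examples}(i).

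\subsection{Models with internal gaps}

Consider an unweighted bipartite model with $D_{12}=a_1>D_{21}=a_2>0$. The interval $(0,\sqrt{a_1}-\sqrt{a_2})$ avoids $\Sigma$, and part of it avoids $\Sigma_b$ if and only if $ba_1>1$ (Appendix \ref{app:bip}). This proves the last sentence of Theorem \ref{thm:lower}.

In the bipartite model, outliers appear first at the outer edge as $b$ decreases \cite{DWWZ}. Theorem \ref{thm:examples}(ii) shows that this order can be reversed. The construction, in Appendix \ref{app:four}, places the spectrum of an unbalanced model inside the gap of a bipartite one.

\section{Proof of Theorem \ref{thm:count}}\label{sec:count}

We construct a matrix $Q$ whose number $n_-(Q)$ of negative eigenvalues is known exactly. It is close to $z-H$ except for its diagonal entries on a small set $T$ of atypical vertices. A Schur complement then accounts for those entries.

In this section $g_i$ means $g_i^N$. Fix the exponent $\xi$ in the error probability. Constants $c,C>0$ depend only on $C_0,\delta,\xi$. By Bernstein's inequality, outside an event of probability $O(N^{-\xi})$,
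\begin{equation}\label{eq:deg}
 \max_i\deg_{\cG}(i)\leq Cd,\qquad\max_i\sum_jH_{ij}^2\leq C.
\end{equation}
We assume \eqref{eq:deg} in all pathwise estimates. Note also that $S_{ij}\leq C/N$ and $|H_{ij}|\leq C/\sqrt d$.

On the complex disc $|\zeta-z|\leq\delta/2$, the $g_i$ and their first two derivatives are bounded by $C$, and $|g_i|\geq c$ by \eqref{eq:QVEN}. At the center, $|1/g_i(z)|\geq\delta$. Set $\beta_i=-g_i'(z)/g_i(z)^2>0$. Differentiating \eqref{eq:QVEN} gives
\begin{equation}\label{eq:beta}
 \beta_i=1+\sum_jS_{ij}g_j(z)^2\beta_j,\qquad1\leq\beta_i\leq C.
\end{equation}
Hence there are constants $\kappa\in(0,\delta/4)$ and $\varrho\in(1/2,1)$ such that
\begin{equation}\label{eq:contract}
 \sum_jS_{ij}|g_j(\zeta)|^2\beta_j\leq\beta_i-\tfrac12\leq\varrho\beta_i\qquad\text{for }|\zeta-z|\leq2\kappa.
\end{equation}
Define
\[
 e_i(\zeta)=\sum_j(H_{ij}^2-S_{ij})g_j(\zeta),\qquad E=\diag(e_i),\qquad T=\{i:|e_i(z)|+|e_i'(z)|>\delta/4\}.
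\]
By \eqref{eq:QVEN},
\begin{equation}\label{eq:ids}
 \varphi_i=\frac1{g_i}-e_i,\qquad\zeta+e_i(\zeta)=\frac1{g_i(\zeta)}+\sum_jH_{ij}^2g_j(\zeta).
\end{equation}

\subsection{The nonbacktracking matrix}

Let $B(\zeta)$ act on functions of ordered pairs of distinct indices by
\[
 (Bf)(i,j)=g_j(\zeta)\sum_{k\neq i,j}H_{jk}f(j,k).
\]

\begin{lem}\label{lem:NB}
With overwhelming probability, $\spr(B(\zeta))<1$ for all $|\zeta-z|\leq\kappa$.
\end{lem}

\begin{proof}
Let $\ell=\lceil C_1\log N\rceil$ with $C_1$ fixed, and let $|\zeta-z|\leq2\kappa$. Expand the expected squared Frobenius norm $\E\|B^\ell\|_F^2$. The first index of the initial pair costs a factor $N$. What remains is bounded by a sum over pairs of nonbacktracking walks of length $\ell$ with the same initial and final vertices. A step from $j$ to $k$ carries the factor $|g_j|H_{jk}$, and we take the absolute value of the expectation of each term.

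Let $G$ be the connected graph traced by such a pair. Suppose it has $v$ vertices and $a$ edges, and put $\chi=a-v+1$. The term vanishes unless every edge is traversed at least twice, so we may assume $t:=2\ell-2a\geq0$.

Mark the two endpoints of the walks and all vertices of degree at least $3$. Only the endpoints can be leaves, and $\sum_x(\deg x-2)=2\chi-2$. Thus there are $m\leq2\chi+2$ marked vertices, and all degrees are at most $2\chi+2$. The marked vertices cut $G$ into $m+\chi-1\leq3\chi+1$ segments, some of which may be closed. Specifying their ends and lengths leaves at most $(C\ell)^{C(\chi+1)}$ choices for the unlabeled graph with its endpoints.

Every unmarked vertex is the starting point of at least two steps. Reserve two such steps for each. The number of other steps is
\[
 2\ell-2(v-m)\leq t+6\chi+2.
\]
A walk has a choice only when it leaves a marked vertex. Hence at most $(2\chi+2)^{t+6\chi+2}$ pairs of walks trace $G$. For a given labeling of the vertices, each pair contributes at most
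\[
 C^{\chi+1}\Big(\frac C{\sqrt d}\Big)^t\prod_{\{x,y\}\text{ edge}}S_{xy}\prod_{x\text{ unmarked}}|g_x|^2.
\]

Consider a segment with $j$ edges and fixed end labels. Bound its last factor $S_{xy}$ by $C/N$ and apply \eqref{eq:contract} to the others. The sum over its interior labels is then at most $C\varrho^j/N$. The marked vertices have at most $N^m$ labelings, so the sum over all labelings is at most $C^{\chi+1}(C/\sqrt d)^t\varrho^aN^{1-\chi}$.

We now use $a=\ell-t/2$, and $x^t\leq e^{2\ell x}$ for $x>0$ and $0\leq t\leq2\ell$. This gives
\[
 \E\|B^\ell\|_F^2\leq N^2\varrho^\ell\sum_{\chi=0}^{\ell}N^{-\chi}\Big((C\ell)^Ce^{C\ell/\sqrt d}\Big)^{\chi+1}\leq N^3\varrho^\ell
\]
for large $N$, because the expression in parentheses is $N^{o(1)}$. The entries of $B(\zeta)^\ell$ are analytic in $\zeta$. The mean value inequality on discs of radius $\kappa$ therefore gives
\[
 \E\sup_{|\zeta-z|\leq\kappa}\|B(\zeta)^\ell\|_F^2\leq4N^3\varrho^\ell.
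\]
Markov's inequality, with $C_1$ large, completes the proof.
\end{proof}

For real $\zeta$ with $|\zeta-z|\leq\kappa$ and for $t\in[0,1]$, put $\Delta_{ij}=1-t^2H_{ij}^2g_ig_j=1+O(1/d)$. Define a real symmetric matrix $Q_t(\zeta)$ by
\[
 (Q_t)_{ij}=-\frac{tH_{ij}}{\Delta_{ij}}\quad(i\neq j),\qquad(Q_t)_{ii}=\frac1{g_i}+\sum_j\frac{t^2H_{ij}^2g_j}{\Delta_{ij}}.
\]
Write $Q=Q_1$. By \eqref{eq:ids} and the bound $\sum_j|H_{ij}|^3\leq C/\sqrt d$,
\begin{equation}\label{eq:Q}
 Q(\zeta)=\zeta-H+E(\zeta)+W(\zeta),\qquad\|W(\zeta)\|+\|W'(\zeta)\|\leq C/\sqrt d.
\end{equation}

\begin{lem}\label{lem:inertia}
On the event of Lemma \ref{lem:NB}, $Q(\zeta)$ is invertible for all real $\zeta$ with $|\zeta-z|\leq\kappa$, and $n_-(Q(z))=\#\{i:g_i(z)<0\}$.
\end{lem}

\begin{proof}
Suppose that $Q_tv=0$ with $v\neq0$ and $0<t\leq1$. Set $f(i,j)=(v_j-tg_jH_{ij}v_i)/\Delta_{ij}$. Direct substitution gives
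\[
 f(i,j)+tg_jH_{ij}f(j,i)=v_j,\qquad t\sum_{k\neq j}H_{jk}f(j,k)=\frac{v_j}{g_j}-(Q_tv)_j=\frac{v_j}{g_j}.
\]
The first identity shows that $f\neq0$. Together they give $tBf=f$, which contradicts $\spr(B)<1$. So $Q_t$ is invertible for all $t\in[0,1]$, and it has the same inertia as $Q_0=\diag(1/g_i)$.
\end{proof}

\subsection{The inverse at the atypical vertices}

Let $P$ be the $N\times|T|$ matrix whose columns are the coordinate vectors $\mathbf 1_x$, $x\in T$.

\begin{lem}\label{lem:local}
Fix $\eta>0$. With probability $1-O(N^{-\xi})$ there is an $N\times|T|$ matrix $\Psi$ such that
\[
 \|\Psi\|\leq C,\qquad\|Q(z)\Psi-P\|\leq\eta,\qquad\|P^T\Psi-\diag(g_x(z))_{x\in T}\|\leq\eta.
\]
The constant $C$ does not depend on $\eta$.
\end{lem}

\begin{proof}
Bernstein's inequality gives $\Pb(x\in T)\leq4e^{-cd}$. If $d\geq\log^2N$, then $T$ is empty with overwhelming probability and there is nothing to prove. Assume $d<\log^2N$. All functions below are evaluated at $z$.

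\emph{Geometry of $\cG$.} We claim that there is an integer $m\leq C$ such that, for each fixed $r$, the following hold with probability $1-O(N^{-\xi})$:
\begin{itemize}
\item[(a)] $|T|\leq N^{1-c}$;
\item[(b)] every ball of radius $r+1$ in $\cG$ contains fewer than $m$ vertices of $T$;
\item[(c)] every such ball has fewer than $m$ edges outside a breadth-first spanning tree.
\end{itemize}

Let $U$ be a deterministic set of bounded size. For $x\in U$, deleting the terms with $j\in U$ changes $e_x$ and $e_x'$ by $O(1/d)$. The remaining sums are independent for different $x\in U$, and they are independent of the entries inside $U$. Conditionally on those entries, $m$ given vertices of $U$ therefore all lie in $T$ with probability at most $N^{-c_1m}$ for large $N$. The constant $c_1>0$ depends on neither $m$ nor $|U|$. In particular $\E\binom{|T|}m\leq N^{(1-c_1)m}$, which gives (a) with $c=c_1/2$ when $m$ is large.

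If (b) fails, then $\cG$ contains a tree of bounded size with $m$ vertices in $T$. The expected number of these trees is at most $N^{1-c_1m+o(1)}$. If (c) fails, then $\cG$ contains a connected subgraph with a bounded number $v$ of vertices and $v-1+m$ edges. The expected number of these is at most $N^{1-m+o(1)}$. The claim follows, with $m$ independent of $r$.

\emph{Construction.} Put $X=A/\sqrt d$. We have $|\E X_{ij}|\leq C\sqrt d/N$, so $\sum_j|H_{ij}^2-X_{ij}^2|\leq Cd/N$. For $x\in T$, take a breadth-first tree of the ball of radius $r+1$ around $x$. Set
\[
 \psi_x(x)=g_x,\qquad\psi_x(y)=g_yX_{yp}\,\psi_x(p)
\]
if $y$ has parent $p$ and depth at most $r$. Set $\psi_x=0$ elsewhere. The vectors $\psi_x$ are the columns of $\Psi$.

By \eqref{eq:beta}, for every vertex $p$,
\[
 \sum_{y\text{ child of }p}X_{py}^2g_y^2\beta_y\leq\beta_p-1-e_p'+o(1).
\]
The right side is at most $\varrho\beta_p$ if $p\notin T$. It is at most $C_2\varrho\beta_p$ in all cases, for a constant $C_2\geq1$. Divide $\beta_y\psi_x(y)^2$ by $C_2$ once for each strict ancestor of $y$ in $T$. The sum of these quantities over a generation is at most $\varrho$ times the sum over the previous one. By (b), no vertex has more than $m$ such ancestors. Hence
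\begin{equation}\label{eq:decay}
 \sum_{y\text{ of depth }j}\psi_x(y)^2\leq C\varrho^j,
\end{equation}
with $C$ independent of $r$. In particular $\|\psi_x\|\leq C$.

Let $Q^\circ=z+E-X$. The vector $Q^\circ\psi_x$ is supported in the ball of radius $r+1$. By (c), we may discard the edges outside the tree at a cost $o(1)$ in norm. By \eqref{eq:ids} and (c), at the same cost we may replace the diagonal entry at each $y$ of depth at most $r$ by
\[
 \frac1{g_y}+\sum_{j\text{ child of }y}X_{yj}^2g_j.
\]
After these changes, the image of $\psi_x$ equals $1$ at $x$ and vanishes at depths $1,\dots,r-1$. Its restriction to depths $r$ and $r+1$ has norm at most $C\varrho^{r/2}$, by \eqref{eq:deg} and \eqref{eq:decay}. Thus
\[
 \|Q^\circ\psi_x-\mathbf 1_x\|\leq C\varrho^{r/2}+o(1).
\]

\emph{Operator norms.} If a matrix has at most $m$ nonzero entries in each row, then its norm is at most $\sqrt m$ times its largest column norm. By (b), this applies to $\Psi$, to $Q^\circ\Psi-P$, and to $P^T\Psi-\diag(g_x)$. Each column of the last matrix has fewer than $m$ nonzero entries, all of size $O(d^{-1/2})$. The three norms are therefore at most $C$, $C\varrho^{r/2}+o(1)$ and $o(1)$, respectively.

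Finally, $Q=Q^\circ+\E X+W$. By (a) and \eqref{eq:deg}, $\Psi$ has at most $N^{1-c+o(1)}$ nonzero rows. The corresponding columns of $\E X$ form a matrix of Frobenius norm $o(1)$. So $\|(Q-Q^\circ)\Psi\|=o(1)$, and it remains to take $r$ large.
\end{proof}

Lemma \ref{lem:inertia} gives no bound on $Q(z)^{-1}$. We obtain one from the fact that $Q(\zeta)$ is invertible on a whole interval.

\begin{lem}\label{lem:flow}
On the events above, if $\eta$ is below a sufficiently small constant, then $\|Q(z)^{-1}\|\leq C$, with $C$ independent of $\eta$.
\end{lem}

\begin{proof}
The family $Q(\zeta)$ is real analytic and symmetric. By Rellich's theorem, its eigenvalues and unit eigenvectors can be chosen analytically. Let $\mu(\zeta),v(\zeta)$ be one such pair. Lemma \ref{lem:local} and the bound $\|Q'\|\leq C$ give
\[
 \|P^Tv\|\leq\eta+\|\Psi\|\,\|Q(z)v\|\leq\eta+C(|\mu|+|\zeta-z|).
\]
We have $|e_i'(z)|\leq1/4$ outside $T$, and $\|E'\|+\|E''\|\leq C$. So \eqref{eq:Q} yields
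\[
 \mu'(\zeta)=\langle v,Q'(\zeta)v\rangle\geq\tfrac34-C\|P^Tv\|^2-C|\zeta-z|-o(1).
\]
Thus there is a constant $c_2\in(0,\kappa)$ such that $\mu'\geq1/2$ whenever $\eta$, $|\mu|$ and $|\zeta-z|$ are at most $c_2$.

Suppose that $|\mu(z)|\leq c_2/2$. Moving $\zeta$ in the direction that reduces $|\mu|$, we reach a zero of $\mu$ within distance $c_2$ of $z$. This contradicts Lemma \ref{lem:inertia}.
\end{proof}

\subsection{Counting the eigenvalues}

We evaluate all matrices at $z$. Lemmas \ref{lem:local} and \ref{lem:flow} give $\|Q^{-1}P-\Psi\|\leq C\eta$, and hence
\[
 \|P^TQ^{-1}P-\diag(g_x)_{x\in T}\|\leq C\eta.
\]
For small $\eta$, the matrix $P^TQ^{-1}P$ is invertible. By Jacobi's identity for complementary minors, so is the principal submatrix $Q_{T^c}$ of $Q$. The Schur complement of $Q_{T^c}$ in $Q$ is $Z=(P^TQ^{-1}P)^{-1}$. Fix $\eta$ so small that $\|Z-\diag(1/g_x)_{x\in T}\|\leq\delta/4$.

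Since $|1/g_x|\geq\delta$, we have $n_-(Z)=\#\{x\in T:g_x<0\}$. Inertia is additive under Schur complements, so Lemma \ref{lem:inertia} and \eqref{eq:ids} give
\[
 n_-(Q_{T^c})=\#\{x\notin T:g_x<0\}=\#\{x\notin T:\varphi_x<0\}.
\]
Now put
\[
 Q_\pm=Q+P\diag(-e_x\pm\delta/2)_{x\in T}P^T.
\]
These matrices have the same block on $T^c$ as $Q$. Their Schur complements are within $\delta/4$ of $\diag(\varphi_x\pm\delta/2)_{x\in T}$. Therefore $n_-(Q_+)\leq V(z)\leq n_-(Q_-)$. If $T$ is empty, this follows directly from Lemma \ref{lem:inertia}.

By \eqref{eq:Q} and the definition of $T$, we have $\|Q_\pm-(z-H)\|\leq\delta$ for large $N$. Consequently
\[
 n(z+\delta)=n_-(z+\delta-H)\leq n_-(Q_+),\qquad n_-(Q_-)\leq n_-(z-\delta-H)=n(z-\delta).
\]
Since $\xi$ was arbitrary, Theorem \ref{thm:count} follows.\qed

\section{Proof of the Results for Block Models}\label{sec:block}

We return to Definition \ref{def:GSBM}. By Lemma \ref{lem:QVE}, each real $z\notin\Sigma$ is nonzero and has a neighborhood that avoids $\Sigma^N$ for large $N$. Moreover, $g_i^N(z)\to g_k(z)$ for $i\in\cC_k$. So Theorem \ref{thm:count} applies at $z$ with every small $\delta$. On each gap, $g_k$ is strictly decreasing and does not vanish.

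Call $i\in\cC_k$ \emph{reversed at $z$} if exactly one of $\varphi_i(z)$ and $g_k(z)$ is negative. Let $R_k(z)$ be the number of reversed vertices in $\cC_k$.

\begin{lem}\label{lem:LD}
For each gap and each $k$, one of the following holds.
\begin{itemize}
\item[(a)] $I_k=\infty$ on the gap. For each $z$ in it, $R_k(z)=0$ with overwhelming probability.
\item[(b)] $I_k$ is finite and continuous on the gap. It is strictly increasing if $g_k>0$, and strictly decreasing if $g_k<0$. For each $z$ in the gap, $\E R_k(z)=N^{1-bI_k(z)+o(1)}$.
\end{itemize}
For two distinct vertices in communities of type (b), the probability that both are reversed at $z$ is at most $1+o(1)$ times the product of the individual probabilities.
\end{lem}

\begin{proof}
Let $\sigma$ be the sign of $g_k$. For $i\in\cC_k$, put $Y=\sigma\sum_jH_{ij}^2g_j^N(z)$. The event that $i$ is reversed lies between $\{Y>\sigma z\}$ and $\{Y\geq\sigma z\}$. By independence, for every real $\theta$,
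\[
 \frac1d\log\E e^{d\theta Y}\to\Lambda(\theta):=\sum_l\gamma_l\int\big(e^{\theta\sigma g_l(z)w^2}-1\big)\nu_{kl}(\dd w).
\]
By \eqref{eq:QVE}, $\Lambda'(0)=\sigma z-1/|g_k|<\sigma z$. Rescaling $\theta$ by $|g_k|$ in \eqref{eq:I} gives
\begin{equation}\label{eq:I2}
 I_k(z)=\sup_{\theta\geq0}\{\theta\sigma z-\Lambda(\theta)\}=\Lambda^*(\sigma z),
\end{equation}
where $\Lambda^*$ is the Legendre transform.

The function $\Lambda$ is smooth, with $\Lambda''>0$. The range of $\Lambda'$ is $\R$, $(0,\infty)$ or $(-\infty,0)$, according to the signs of the $\sigma g_l$ with $\nu_{kl}\neq0$. Since $z\neq0$, the point $\sigma z$ lies either in this range or outside its closure, and the same alternative holds on the whole gap. In both cases $\Lambda^*$ is continuous at $\sigma z$, as a function with values in $[0,\infty]$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} now gives
\[
 d^{-1}\log\Pb(i\text{ is reversed})\to-I_k(z).
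\]
When $I_k$ is finite, the maximizer in \eqref{eq:I2} is positive and depends continuously on $z$. For fixed $\theta>0$, the expression in braces is strictly monotone in $z$ in the direction stated, because every $g_l$ decreases. This proves the dichotomy.

For the last assertion, let $i\in\cC_k$ and $j\in\cC_l$. The two events are independent given $A_{ij}$. The case $A_{ij}=0$ therefore contributes at most the product of their probabilities divided by $\Pb(A_{ij}=0)=1-o(1)$. Changing $A_{ij}$ changes $Y$ by $O(1/d)$. By the Chernoff bound, the case $A_{ij}\neq0$ contributes at most $(Cd/N)N^{-bI_k-bI_l+o(1)}$, which is negligible compared with that product.
\end{proof}

By Chebyshev's inequality, if $bI_k(z)<1$, then $R_k(z)/\E R_k(z)\to1$ in probability.

\subsection{Proof of Theorem \ref{thm:spectrum}}

As $|z|\to\infty$ we have $g_k(z)\to0$, and hence $I(z)\to\infty$. Together with Lemma \ref{lem:LD}, this shows that $\Sigma_b$ is compact. The solutions of $\lambda g_u=1$ form a bounded set with at most one point in each gap, so adding them preserves compactness.

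Let $z\notin\Sigma_b$, and choose $z_1<z<z_2$ with $[z_1,z_2]\cap\Sigma_b=\emptyset$. With probability $1-o(1)$, no vertex is reversed at $z_1$ or $z_2$. Then
\[
 n(z_1+\delta)\leq V(z_1)=V(z_2)\leq n(z_2-\delta),
\]
so a fixed neighborhood of $z$ contains no eigenvalue of $H$. In the same way, $n(z+\delta)=0$ if $z>L_b$, and $n(z-\delta)=N$ if $z<\min\Sigma_b$. By compactness, the spectrum of $H$ lies in any given neighborhood of $\Sigma_b$ with probability $1-o(1)$.

Next we show that the number of eigenvalues of $H$ in any neighborhood of a point $z\in\Sigma_b$ diverges in probability. For $z\in\Sigma$ this follows from Lemma \ref{lem:moments}. Otherwise $bI_k(z)\leq1$ for some $k$. By Lemma \ref{lem:LD}, there are $z_1<z_2$ arbitrarily close to $z$ at which $bI_k$ takes distinct values below $1$. Every $\varphi_i$ increases on $[z_1,z_2]$, so with probability $1-o(1)$,
\[
 n(z_1-\delta)-n(z_2+\delta)\geq V(z_1)-V(z_2)\geq|R_k(z_1)-R_k(z_2)|.
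\]
The right side diverges, since its two terms grow as different positive powers of $N$. By interlacing, the number of eigenvalues of $M$ near $z$ also diverges.

Finally, let $J$ be a compact interval disjoint from $\Sigma_b$. With probability $1-o(1)$, the spectrum of $H$ stays a fixed distance from $J$. Lemma \ref{lem:moments} then gives $\langle u,(x-H)^{-1}u\rangle\to g_u(x)$ in probability, uniformly on $J$. The eigenvalues of $M$ in $J$ are the solutions of
\[
 \lambda\langle u,(x-H)^{-1}u\rangle=1.
\]
Since $g_u$ is strictly decreasing, there is such an eigenvalue near each solution of $\lambda g_u=1$ in the interior of $J$, and there is none away from the solutions. As $\|M\|\leq\|H\|+\lambda$, the theorem follows.\qed

\subsection{Proof of Corollary \ref{cor:BBP}}

Let $\mu_1\geq\mu_2$ be the two largest eigenvalues of $H$. The limit of $\lambda_1$ follows from Theorem \ref{thm:spectrum}. We have $\lambda_2\leq\mu_1\to L_b$, and the number of eigenvalues of $M$ near $L_b$ diverges. Thus $\lambda_2\to L_b$.

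On $[L,\infty)$ all the $g_k$ are positive and continuous. So $I$ is finite, continuous and strictly increasing there. It follows that $L_b=L$ if and only if $bI(L)\geq1$, which proves (i).

For $z>L$ we have $V(z)=\sum_kR_k(z)$. If $b\geq2b_*$, then $bI(z)>2$, and $\Pb(V(z)>0)$ is summable in $N$. Theorem \ref{thm:count} gives $\limsup\mu_1\leq L$ almost surely. Lemma \ref{lem:moments} also holds almost surely. Hence $\lambda_2\to L$ almost surely, and the last paragraph of the previous proof gives $\lambda_1\to z_\lambda$ almost surely.

For necessity, by (i) we may assume $b_*\leq b<2b_*$. Choose $L<z'<z$ such that $x=bI(z)-1$ and $x'=bI(z')-1$ satisfy $0<x/2<x'<x<1$. Lemma \ref{lem:LD} and the Bonferroni inequalities give
\[
 \Pb(V(z)\geq1)=N^{-x+o(1)},\qquad\Pb(V(z')\geq2)\leq N^{-2x'+o(1)}.
\]
By Theorem \ref{thm:count}, the event $\mu_1-\mu_2\geq(z-z')/2$ has probability at least $N^{-x+o(1)}$. These probabilities are not summable, so for independent matrices the event occurs infinitely often almost surely. Since $\lambda_1-\lambda_2\geq\mu_1-\mu_2-\lambda$, almost sure convergence to $0$ fails for all sufficiently small $\lambda$.\qed

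\subsection{Proof of Theorem \ref{thm:lower}}

The proof of (i) compares two Perron eigenvalues by means of an elementary inequality.

\begin{lem}\label{lem:power}
Let $\omega=\log2/(\log4-1)$. Then $h(t)\leq h(1)t^\omega$ for all $t>0$, with equality only at $t=1$.
\end{lem}

\begin{proof}
We have
\[
 \frac{h(t)}{th'(t)}=1+\frac1t-\frac1{\log(1+t)}.
\]
The derivative of the right side is $-t^{-2}+(1+t)^{-1}\log^{-2}(1+t)$. It is positive because $\log(1+t)<t/\sqrt{1+t}$. So $th'(t)/h(t)$ is strictly decreasing, and it equals $\omega$ at $t=1$. Hence $\log h(t)-\omega\log t$ has its unique maximum at $t=1$.
\end{proof}

\emph{Proof of (i).} Evaluate all the $g_k$ at $L$, and put $F_{kl}=g_ks_{kl}g_l$. This matrix is irreducible, and $\spr(F)=1$ by Lemma \ref{lem:QVE}. Let $f$ be a positive vector with $Ff=f$, and set $t_{kl}=f_l/f_k$. Fix $k$, let $\theta_k>0$ be the maximizer in \eqref{eq:I}, and write $y_{kl}(w)=\theta_kg_kg_lw^2$. Then
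\[
 \theta_k=\theta_k\sum_lF_{kl}t_{kl}=\sum_l\gamma_l\int t_{kl}\,y_{kl}\,\dd\nu_{kl}.
\]
By \eqref{eq:h} and Lemma \ref{lem:power},
\begin{equation}\label{eq:chain}
\begin{split}
 I(L)\leq I_k(L)&=\sum_l\gamma_l\int\big(t_{kl}y_{kl}-\Phi(y_{kl})\big)\dd\nu_{kl}\\
 &\leq\sum_lD_{kl}h(t_{kl})\leq h(1)\sum_lD_{kl}\frac{f_l^\omega}{f_k^\omega}.
\end{split}
\end{equation}
Thus $I(L)f^\omega\leq h(1)Df^\omega$ entrywise. Pairing with a positive left Perron vector of $D$ gives $I(L)\leq h(1)\spr(D)$. Since $h(1)=\log4-1$, this is the stated bound.

Suppose that equality holds. Then \eqref{eq:chain} consists of equalities for every $k$. Lemma \ref{lem:power} forces $t_{kl}=1$ whenever $D_{kl}>0$, so $f$ is constant. It follows that $D_k=I(L)/h(1)$ for all $k$. Also, the rows of $F$ sum to $1$, so $g_k=2/L$ by \eqref{eq:QVE}. Equality in \eqref{eq:h} gives $y_{kl}=\log2$ almost everywhere for $\nu_{kl}$. So $w^2$ takes a single value under $\nu_{k1},\dots,\nu_{kK}$. Since $\nu_{kl}=\nu_{lk}$ and the model is connected, this value does not depend on $k$.

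Conversely, suppose that all $D_k$ are equal and $|w|=w_0$. Every $\rho_k$ is then the semicircle law of variance $D_1w_0^2$, so $g_k(L)^2w_0^2=1/D_1$. This gives $I(L)=D_1h(1)=\spr(D)h(1)$.

\emph{Proof of (ii).} The $g_k$ are odd, so $\Sigma_b$ is symmetric. It contains $0$ and $[L,L_b]$. Let $z\in(0,L)\setminus\Sigma$. By Lemma \ref{lem:QVE}(d), $g_k(z)<0$ for some $k$. Formula \eqref{eq:I2} then gives
\[
 I_k(z)=\sup_{\theta\geq0}\Big\{-\theta z+\sum_l\gamma_l\int\big(1-e^{-\theta g_l(z)w^2}\big)\nu_{kl}(\dd w)\Big\}\leq D_k.
\]
Hence $z\in\Sigma_b$ if $b\max_kD_k\leq1$. The optimality of the constant is shown in Appendix \ref{app:bip}.\qed

\section{Conclusion and Future Works}\label{sec:conclusion}

For connected block models with bounded weights and logarithmic degrees, we determined the limiting spectrum and the range of validity of the dense transition. When sparsity is measured by the norm of the expected adjacency matrix, the models with equal degrees and weights of constant modulus tolerate the most sparsity. A small community can raise the required constant without bound.

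Our results locate eigenvalues only up to $o(1)$. Their fluctuations at the new internal edges, and the localization of the corresponding eigenvectors, are not addressed. It would also be interesting to allow unbounded weights, and to decide whether the phenomenon in Theorem \ref{thm:examples}(ii) can occur with two communities.

\begin{appendices}

\section{The quadratic vector equation}\label{app:QVE}

We use the following facts from \cite[Theorem 2.1]{AEK19}. Let $s$ be a nonnegative matrix with $\gamma_ks_{kl}=\gamma_ls_{lk}$ for some positive weights $\gamma_k$. For each $z$ with $\im z>0$, the equation $1/g_k=z-\sum_ls_{kl}g_l$ has a unique solution with all $\im g_k<0$. It has the form $g_k(z)=\int(z-x)^{-1}\rho_k(\dd x)$, where the $\rho_k$ are symmetric probability measures supported in $\{x:x^2\leq4\max_k\sum_ls_{kl}\}$.

Expanding at infinity shows that the moments $M_k(j)=\int x^{2j}\rho_k(\dd x)$ satisfy
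\begin{equation}\label{eq:rec}
 M_k(0)=1,\qquad M_k(j+1)=\sum_{i=0}^jM_k(i)\sum_ls_{kl}M_l(j-i).
\end{equation}
For a real vector $a$, let $F(a)_{kl}=|a_k|s_{kl}|a_l|$.

\begin{lem}\label{lem:QVE}
Let $s\neq0$ be as above, not necessarily irreducible.
\begin{itemize}
\item[(a)] A real number $x$ lies outside $\Sigma$ if and only if the QVE at $x$ has a real solution $a$ with $\spr(F(a))<1$. In that case $a=g(x)$.
\item[(b)] If $x\notin\Sigma$, then a fixed neighborhood of $x$ stays outside $\Sigma$ under small changes of $s$ within this class, and $g$ depends continuously on $s$ there.
\item[(c)] The limits $g_k(L)$ are finite and positive, and $\spr(F(g(L)))=1$.
\item[(d)] We have $0\in\Sigma$. If $z\in(0,L)\setminus\Sigma$, then $g_k(z)<0$ for some $k$.
\end{itemize}
\end{lem}

\begin{proof}
A solution $a$ has no zero entries, and $F(a)$ is similar to $s\diag(a^2)$. If $x\notin\Sigma$, then differentiating the QVE gives a positive vector $\beta$ with $\beta=\mathbf 1+s\diag(g(x)^2)\beta$. Hence $\spr(F(g(x)))<1$.

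Conversely, suppose that $\spr(F(a))<1$. The Jacobian $s-\diag(a^{-2})$ of the QVE is then invertible. So $a$ extends to an analytic solution near $x$, real on the real axis, with
\[
 a'(x)=-\diag(a^2)\big(1-s\diag(a^2)\big)^{-1}\mathbf 1<0.
\]
Its entries have negative imaginary parts at nearby points of the upper half-plane. By uniqueness it equals $g$ there, and Stieltjes inversion gives $x\notin\Sigma$. This proves (a). The implicit function theorem with $s$ as a parameter, followed by (a), proves (b).

For $z>L$, the $g_k(z)$ are positive and decreasing. The matrix $F=F(g(z))$ satisfies $F_{kl}F_{lk}\leq\spr(F)^2<1$ and $\gamma_kF_{kl}=\gamma_lF_{lk}$, so its entries are bounded. Since $zg_k=1+\sum_lF_{kl}$ and $L>0$, the limits $g_k(L)$ are finite. They solve the QVE with $\spr(F)\leq1$, and (a) excludes strict inequality. This proves (c).

If $0\notin\Sigma$, symmetry would give $g_k(0)=0$, contradicting the QVE. Finally, suppose that $z>0$, $z\notin\Sigma$, and all $g_k(z)>0$. By \eqref{eq:rec}, the sums $G_k^{(j)}=\sum_{i\leq j}M_k(i)z^{-2i-1}$ satisfy
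\[
 zG_k^{(j+1)}\leq1+\sum_ls_{kl}G_k^{(j)}G_l^{(j)}.
\]
Since $G_k^{(0)}=1/z\leq g_k(z)$, induction gives $G_k^{(j)}\leq g_k(z)$ for all $j$. Thus every $\rho_k$ is supported in $[-z,z]$, and $z\geq L$.
\end{proof}

In a sparse GSBM, uniqueness implies that the solution of \eqref{eq:QVEN} is constant on communities. It solves a $K$-dimensional QVE whose coefficients converge to $s_{kl}$. Part (b) therefore applies to $\Sigma^N$ and $g^N$.

\begin{lem}\label{lem:moments}
In a sparse GSBM, almost surely, the empirical spectral distribution of $H$ converges weakly to $\sum_k\gamma_k\rho_k$, and the spectral measure of $H$ at $u$ converges weakly to $\sum_k\tau_k\rho_k$.
\end{lem}

\begin{proof}
This is the usual moment argument. Fix $j\geq1$, and let $Y$ be $N^{-1}\Tr H^j$ or $\langle u,H^ju\rangle$. In both cases $Y$ is a sum, over walks of length $j$, of products of entries of $H$, with coefficients $O(1/N)$.

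A walk contributes to $\E Y$ only if each of its edges is traversed at least twice. The walks with $v$ vertices and $a$ edges contribute $O(N^{v-a-1}d^{-(j-2a)/2})$ in total. Only trees with every edge traversed exactly twice survive, and these walks are closed. Splitting such a walk at its first return to the root gives the recursion \eqref{eq:rec}. So $\E Y$ converges to the required moment.

A joint cumulant of $q$ walk products vanishes unless the union of the walks is connected. If the union has $a$ edges, the cumulant is $O(N^{-a})$, since in each term of the moment-cumulant formula every edge contributes either zero or a factor $O(1/N)$. The union has at most $a+1$ vertices. Hence the $q$th cumulant of $Y$ is $O(N^{1-q})$, and $\E|Y-\E Y|^4=O(N^{-2})$. The Borel--Cantelli lemma gives almost sure convergence of all moments. This suffices because the limits have compact support.
\end{proof}

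\section{Computations for the examples}\label{app:ex}

In all these models $|w|=1$. Thus $s=D$ and $I_k=\sup_{\theta\geq0}\{\theta-\sum_lD_{kl}\Phi(\theta g_kg_l)\}$.

\subsection{Unbalanced stochastic block model}\label{app:unbal}

Here $D_{11}=\alpha\gamma$, $D_{12}=1-\gamma$, $D_{21}=\gamma$ and $D_{22}=\alpha(1-\gamma)$. Evaluate $g_1,g_2$ at $L$, and put $x=\gamma g_1^2$ and $y=(1-\gamma)g_2^2$. Lemma \ref{lem:QVE}(c) gives $\alpha x\leq1$, $\alpha y\leq1$ and $(1-\alpha x)(1-\alpha y)=xy$. Hence
\begin{equation}\label{eq:xy}
 x=\frac{1-\alpha y}{y+\alpha(1-\alpha y)}.
\end{equation}
Eliminating $L$ from the two equations of the QVE gives
\begin{equation}\label{eq:elim}
 1-(1-\alpha)y=\frac{g_2}{g_1}-(1-\alpha)\gamma g_1g_2.
\end{equation}

Let $\gamma\to0$. Then $g_2$ is bounded and $\gamma g_1=\sqrt{\gamma x}\to0$, so \eqref{eq:elim} gives $\limsup y\leq1/(1-\alpha)$. Since $\alpha<1/2$, \eqref{eq:xy} shows that $x$ stays bounded away from zero. Thus $g_1\to\infty$, and the two equations give
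\[
 y\to\frac1{1-\alpha},\qquad x\to\frac{1-2\alpha}{(1-\alpha)(1+2\alpha)}.
\]
Since $\Phi(t)\geq t^2/2$ for $t\geq0$,
\begin{equation}\label{eq:I1}
 I_1(L)\leq\sup_{\theta\geq0}\Big\{\theta-\frac{1-\gamma}2\theta^2g_1^2g_2^2\Big\}=\frac\gamma{2xy}.
\end{equation}
This proves \eqref{eq:unbal}, and with it Theorem \ref{thm:examples}(i).

\subsection{Bipartite model}\label{app:bip}

Let $D_{11}=D_{22}=0$ and $D_{12}=a_1>D_{21}=a_2>0$. For $-1<t<-\sqrt{a_2/a_1}$, set
\[
 z=\sqrt{(1+t)(a_1+a_2/t)},\qquad g_1=\frac{1+1/t}z<0,\qquad g_2=\frac{1+a_2/(a_1t)}z>0.
\]
Then $g_1g_2=1/(a_1t)$, the QVE holds, and $\spr(F)=\sqrt{a_2/a_1}/|t|<1$. By Lemma \ref{lem:QVE}(a), $z\notin\Sigma$ and these are the values $g_k(z)$. As $t$ varies, $z$ covers $(0,\sqrt{a_1}-\sqrt{a_2})$.

From \eqref{eq:h} and \eqref{eq:I2} we get $I_1(z)=a_1h(t)$ and $I_2(z)=\infty$. On this range $h(t)<1$, and $h(t)\to1$ as $t\downarrow-1$. So part of the interval avoids $\Sigma_b$ exactly when $ba_1>1$.

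\subsection{Proof of Theorem \ref{thm:examples}(ii)}\label{app:four}

Fix $b\geq1$. Consider the model of Appendix \ref{app:unbal} with $\alpha=1/3$. Its row sums are at most $1$, so its upper edge $L'$ is at most $2$. By \eqref{eq:I1} and continuity, we can fix $\gamma$ and $z_0\in(L',3)$ such that $bI_1(z_0)<1$.

Now take four communities of proportions $\gamma/2$, $(1-\gamma)/2$, $1/10$ and $2/5$. Let the edge probabilities be $p_{kl}d/N$, where $p$ is symmetric,
\[
 p_{11}=p_{22}=2/3,\qquad p_{12}=2,\qquad p_{34}=90,\qquad p_{23}=\varepsilon\leq1,
\]
and all other entries vanish. For $\varepsilon=0$, the QVE splits into the system just chosen and a bipartite system with $a_1=36$ and $a_2=9$. The support of the latter avoids $(0,3)$, so $z_0\notin\Sigma$.

By Lemma \ref{lem:QVE}(b), $z_0\notin\Sigma$ also for small $\varepsilon>0$. The value $I_1(z_0)$ depends continuously on $g_1(z_0),g_2(z_0)>0$, so the inequality $bI_1(z_0)<1$ persists. The model is then connected, and $z_0\in\Sigma_b\setminus\Sigma$.

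It remains to bound $b_*$. For $z>L$, the QVE and the Cauchy--Schwarz inequality give
\[
 z^2\geq(1/g_3+36g_4)(9g_3+1/g_4)\geq81.
\]
Also $F_{34}F_{43}<1$, which means $g_3g_4<1/18$. If all $g_k(z)\leq1/2$, then the QVE improves these bounds to
\[
 g_1,g_2\leq\frac18,\qquad g_3\leq\frac{1+2+1/8}9<\frac12,\qquad g_4\leq\frac16.
\]
By continuity, starting from $z=\infty$, the improved bounds hold on all of $[L,\infty)$. Hence $g_k(L)g_l(L)\leq1/16$ whenever $D_{kl}>0$. All the $D_k$ are at most $37$, so the choice $\theta=4$ gives
\[
 I(L)\geq4-37\,\Phi(1/4)>2.
\]
Thus $b_*<1/2$.\qed

\end{appendices}

\end{document}
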